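\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Reg}{\mathfrak{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of a Saturating Link in Kernel MDPs\\ with Preferential Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

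\begin{document}
\maketitle

\begin{abstract}
A Bradley--Terry--Luce comparison of two trajectories carries little information when their returns are far apart. Regret bounds for preference-based reinforcement learning pay for this through the inverse link slope $\kappa\approx e^H$, where $H$ is the horizon. In bandit problems, $\kappa$ can be removed from the leading term. We show that this is impossible in Mat\'ern kernel MDPs. If the kernel has eigen-decay exponent $\beta$, every learner has worst-case regret $\Omega\big(K(\sqrt\kappa/K)^{\beta/(2\beta+2)}\big)$ over $K\ge\sqrt\kappa$ episodes, even with two actions and known transitions. We match this bound up to logarithmic factors, with unknown transitions, when $\beta\le2$, the action set is finite, start states are i.i.d., and $K$ exceeds a fixed power of $\kappa$. In this regime the effective noise variance of a preference label is $\sqrt\kappa$, the geometric mean of its best and worst possible values.
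\end{abstract}

\section{Introduction}

In reinforcement learning from preferences, the learner generates two trajectories and is told which one an evaluator prefers. Under the Bradley--Terry--Luce (BTL) model, the log-odds of the answer equal the difference of the two returns. The logistic link saturates. With $H$ rewards in $[0,1]$ per episode, the Fisher information of a label ranges from a constant down to $1/\kappa$, where $\kappa\approx e^H$.

\citet{pvz} studied this feedback in kernel MDPs, with both trajectories starting from the same state. For a Mat\'ern kernel with eigen-decay exponent $\beta>1$, their algorithm \textsc{PROSTO} has the regret bound
\begin{equation}\label{eq:prosto}
\widetilde O\Big(\mathrm{poly}(H)\,\kappa\,K^{1-\frac{(\beta-1)^2}{2\beta(\beta+1)}}\Big).
\end{equation}
They identify rough kernels, with $\beta$ near $1$, as the difficult case, and leave the optimal order of the regret open.

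We ask how far the dependence on $\kappa$ and $K$ in \eqref{eq:prosto} can be improved jointly. Work on dueling bandits suggests that $\kappa$ should appear only in a lower-order term \citep{kayal,bac}. There, a good learner soon compares only near-optimal arms, whose rewards are close. In an MDP, however, two policies can have the same value while their realized returns are always far apart.

\subsection{Main Results}

We prove that the minimax regret is at least of order
\begin{equation}\label{eq:rate}
K\Big(\frac{\sqrt\kappa}{K}\Big)^{\frac{\beta}{2\beta+2}}
=\kappa^{\frac{\beta}{4\beta+4}}\,K^{\frac{\beta+2}{2\beta+2}}
\end{equation}
for every $\beta>1$ and $K\ge\sqrt\kappa$ (Theorem~\ref{thm:lower}). The factor $\kappa^{\beta/(4\beta+4)}$ is at least $e^{H/8}$, and it persists however large $K$ is. A second, simpler example gives the lower bound $\min\{K/H,\sqrt{\kappa K/H}\}$.

We then show that \eqref{eq:rate} is the minimax rate, up to logarithmic factors, for $1<\beta\le2$, finite action sets, i.i.d.\ start states and $K\ge\kappa^{C_0}$, where $C_0$ is a constant (Theorem~\ref{thm:upper}). In this range the exponent of $K$ is below $3/4$, while the one in \eqref{eq:prosto} is at least $11/12$. For $\beta>2$ we match the exponent of $K$, but a gap in the power of $\kappa$ remains. The upper bound is statistical. Unlike \textsc{PROSTO}, our algorithm is not computationally efficient and does not handle adversarial start states.

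\subsection{Technical Challenges and Contributions}

\paragraph{(i) Hiding a whole function behind the link.}
Trajectories with similar returns can always be compared cheaply, so the unknown function must cancel in all such comparisons. The common start state provides this cancellation. We offer a sure return and a fair lottery, and attach to the lottery a small premium that depends on the start state. Two lottery trajectories receive the same premium. It can be seen only by comparing the lottery with the sure return, across a gap of about $H/2$.

\paragraph{(ii) Showing that few directions cost the full $\kappa$.}
Our second example shows that some features of the reward can be learned only at noise variance about $\kappa$. A matching algorithm must therefore avoid treating all directions alike. Kernel transitions have bounded densities, which makes a certain conditional expectation operator Hilbert--Schmidt. It follows that the most expensive directions lie close to a subspace whose dimension does not grow with $K$.

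\paragraph{(iii) Using this subspace without knowing it.}
The subspace depends on transition densities that have no smoothness in the next state, and we never estimate it. We build a confidence set for the reward, show that it has a small empirical packing, and select from the packing with fresh labels. The full factor $\kappa$ then multiplies only a parametric term.

\subsection{Related Work}

Regret bounds for trajectory preferences were developed by \citet{psl}, \citet{czyww} and \citet{ws}, and extended to kernel MDPs by \citet{pvz}. For numerical rewards, \citet{hsl} determined the minimax exponent for Sobolev kernel MDPs with continuous actions, also using the boundedness of transition densities. Formally setting their action dimension to zero gives the exponent of $K$ in \eqref{eq:rate}. Our contribution is the joint dependence on $K$ and $\kappa$ under preference feedback.

In one-step problems, \citet{kayal} and \citet{bac} confine $\kappa$ to lower-order terms, and \citet{ccsz} obtain sample complexity polynomial in the reward range. \citet{wlj} observed that noiseless comparisons need not identify an optimal policy, and our second example is a quantitative relative of that observation. \citet{du} and \citet{liu} prove exponential lower bounds when the logistic link is applied to the return of a single trajectory or segment. There a large common level of reward saturates the link, whereas in a comparison such a level cancels.

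The lower bound uses Assouad's method \citep{tsybakov}. The upper bound uses the robust tests of \citet{birge}, the version spaces of \citet{golf}, the coverability argument of \citet{xie}, and the classical one-step correction \citep{vdv}. Exploration by splicing a policy with a reference policy appears in \citet{cjrx}.

\section{Problem Formulation}

We consider an episodic MDP with state space $\cS=[0,1]^d$, a finite action set $\cA\subset[0,1]$ with $|\cA|\ge2$, horizon $H\ge4$, transitions $P_h$, and a reward function $r$ on $\cZ=\cS\times\cA$ shared by all steps. Policies are deterministic, Markov and nonstationary. The learner may randomize its choice of policy. We use the usual value functions $V_h^\pi,V_h^\star,Q_h^\star$. A trajectory is $\tau=(z_1,\dots,z_H)$ with $z_h=(x_h,a_h)$. For $f:\cZ\to\mathbb R$ and a pair of trajectories $\tau,\tau'$, write
\[
f(\tau)=\sum_{h=1}^Hf(z_h),\qquad D_f=f(\tau)-f(\tau').
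\]

\paragraph{Reproducing kernel Hilbert space.}
Let $k$ be a Mat\'ern kernel of smoothness $\nu>0$ on $\cZ\subset\mathbb R^{d+1}$, with $k(z,z)=1$. Let $\cB_k(b)$ be the ball of radius $b$ in its RKHS. Put
\[
\beta=1+\frac{2\nu}{d},\qquad q=2+\frac2\beta\in(2,4),\qquad\text{so that}\qquad \frac1q=\frac{\beta}{2\beta+2}.
\]
By the Sobolev description of Mat\'ern spaces \citep{kanagawa} and the trace theorem, the RKHS norm is equivalent to $\max_a\|f(\cdot,a)\|_{H^{s}(\cS)}$ with $s=\nu+d/2=\beta d/2$. The entropy bound of \citet{bs} then gives, for sup-norm covering numbers,
\begin{equation}\label{eq:entropy}
\log\cN_\infty(\cB_k(b),\eta)\le C(b/\eta)^{2/\beta}.
\end{equation}
All nets below are sup-norm nets contained in the set that they cover. We need no assumption on eigenfunctions.

\paragraph{Kernel MDP assumption.}
For a known constant $L\ge1$, the reward belongs to $\cF=\{f\in\cB_k(L):0\le f\le1\}$. The transitions have Lebesgue densities with $P_h(x'\mid\cdot)\in\cB_k(L)$ for every $x'$. Consequently
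\begin{equation}\label{eq:kernel}
P_h(x'\mid z)\le L,\qquad P_hV\in\cB_k(L\|V\|_\infty)\quad\text{for every bounded }V.
\end{equation}
This is the model of \citet{pvz} with a constant radius in place of radius one, as in \citet{hsl}. For the transitions, the change amounts to rescaling the reference measure. Constants $c,C>0$ depend only on $k,d,\cA,L$, and never on $H$ or $K$.

\paragraph{Interaction protocol with preference feedback.}
In episode $t\le K$, a start state $x_1^t$ is drawn independently from an unknown law $\rho$. The learner sees it, picks policies $\pi_t,\pi_t'$, and observes independent rollouts $\tau,\tau'$ of them from $x_1^t$. Its only information about the reward is a label
\[
y\sim\mathrm{Ber}(\sigma(D_r)),\qquad \sigma(u)=1/(1+e^{-u}).
\]
The link constant is $\kappa=\max_{|u|\le H}1/\sigma'(u)=2+e^H+e^{-H}\in[e^H,4e^H]$.

\paragraph{Objective and regret.}
The regret is
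\[
\Reg(K)=\sum_{t=1}^K\Big[V_1^\star(x_1^t)-\tfrac12\big(V_1^{\pi_t}(x_1^t)+V_1^{\pi'_t}(x_1^t)\big)\Big].
\]
Let $\Reg^\star(K)$ be the infimum over learners of the supremum of $\E\,\Reg(K)$ over kernel MDPs and laws $\rho$. Lower bounds on $\Reg^\star(K)$ also hold for adversarial start states. We write $J_f(\pi)=\E_\pi f(\tau)$ with $x_1\sim\rho$, and $\gap(\pi)=\E V_1^\star(x_1)-J_r(\pi)$.

\section{Hard Instances and Algorithm Description}\label{sec:description}

\paragraph{The dynamics.}
Fix four disjoint closed cubes $S_0,S_-,S_=,S_+$ in the interior of $\cS$. Let $u_j$ be the uniform density on $S_j$. Let $\chi_0,\chi_-,\chi_=,\chi_+$ be a smooth nonnegative partition of unity with $\chi_j=1$ on $S_j$. Call one action $a_\circ$ \emph{risky} and all others \emph{safe}. At every step,
\[
P(\cdot\mid x,a)=\chi_-(x)u_-+\chi_=(x)u_=+\chi_+(x)u_++\chi_0(x)\,p_a,
\]
where $p_a$ is a mixture of $u_-,u_=,u_+$. Episodes start in $S_0$. After the first step, a trajectory enters one of the other three cubes and stays there.

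\paragraph{The fair lottery.}
Let $\rho$ be uniform on $S_0$. Take $p_a=u_=$ for safe actions and $p_{a_\circ}=(u_-+u_+)/2$. Divide $S_0$ into $N$ congruent subcubes. Let $\psi_1,\dots,\psi_N$ be rescaled copies of one smooth $[0,1]$-valued bump. Each is supported inside its own subcube and equals $1$ on the concentric cube of half the side length. For $v\in\{\pm1\}^N$ and $\Delta\le1/2$, set
\[
r_v(x,a)=\chi_+(x)+\tfrac12\big(\chi_0(x)+\chi_=(x)\big)+\one\{a=a_\circ\}\,g_v(x),
\qquad g_v=\Delta\sum_{j=1}^Nv_j\psi_j.
\]
A safe first action returns $H/2$. The risky one returns $H/2+g_v(x_1)\pm(H-1)/2$, with a fair sign.

\paragraph{The long shot.}
Fix a start state in $S_0$ and let $\alpha=1/(H-2)$. Take $p_a=u_-$ for safe actions and $p_{a_\circ}=\alpha u_++(1-\alpha)u_-$. For $v\in\{\pm1\}$ and $\Delta\le1$, set
\[
r_v(x,a)=\one\{a\ne a_\circ\}\chi_0(x)+\frac{H-2+v\Delta}{H-1}\,\chi_+(x).
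\]
A safe first action returns $1$. The risky one returns $H-2+v\Delta$ with probability $\alpha$, and $0$ otherwise.

\paragraph{Tuning the algorithm.}
Let $\bar\kappa=\kappa^{\max\{1/2,\,1-1/\beta\}}$. If the start state is known to be fixed, let $\bar\kappa=\kappa^{1-1/\beta}$ instead. Define the final accuracy, the entropy at that accuracy, and a sample size by
\begin{equation}\label{eq:tuning}
\epsilon_0=(\bar\kappa/K)^{1/q},\qquad \cE=\epsilon_0^{-2/\beta},\qquad n(\epsilon)=\lceil\bar\kappa\,\cE/\epsilon^2\rceil .
\end{equation}
Note that $\bar\kappa\cE/\epsilon_0^2=K$. Let $\Pi$ be the set of policies whose rule at each step is greedy, with fixed tie-breaking, for some member of an $\epsilon_0/(2H)$-net of $\cB_k(LH)$. Given an \emph{anchor} policy $\hat\pi$, the \emph{splice} $\pi[h]$ follows $\pi$ at steps $1,\dots,h$ and $\hat\pi$ afterwards. The set $\Pi$ is closed under splicing.

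\begin{algorithm}[ht]
\caption{Elimination with spliced comparisons}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\omega_m=H2^{-m}$, let $\Pi_m=\Pi$ for $m\le0$, and let $\Lambda$ be the polylogarithmic factor of Lemma~\ref{lem:epoch}.
\FOR{$m=0,1,2,\dots$}
\STATE Set $\epsilon=\omega_m/(128\Lambda^2)$. If $\epsilon<\epsilon_0$, use any one policy in $\Pi_m$ for all remaining rollouts.
\STATE Choose $\hat\pi\in\Pi$ such that $\pi[h]\in\Pi_{m-3}$ for all $\pi\in\Pi_m$ and $0\le h\le H$.
\STATE For each $h$, find exploratory policies $\pi_{h,1},\dots,\pi_{h,n(\epsilon)}\in\Pi_m$, ignoring labels (Lemma~\ref{lem:explore}).
\STATE Estimate the reward using the pairs $(\pi_{h,i}[h-1],\pi_{h,i}[h])$ (Lemma~\ref{lem:reward}).
\STATE Form value estimates $\hat J$ (Lemma~\ref{lem:epoch}) and set $\Pi_{m+1}=\{\pi\in\Pi_m:\hat J(\pi)\ge\max_{\Pi_m}\hat J-2\omega_{m+1}\}$.
\ENDFOR
\end{algorithmic}
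\end{algorithm}

Algorithm~\ref{alg} halts when $K$ episodes have been used. If an object that it requires does not exist, it continues arbitrarily.

\section{Performance Guarantees and Technical Challenges}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $L_0=L_0(k,d,\cA)$ such that, for all $L\ge L_0$, $H\ge4$ and $K\ge1$,
\begin{align}
\Reg^\star(K)&\ge cK\min\Big\{1,\big(\sqrt\kappa/K\big)^{\frac{\beta}{2\beta+2}}\Big\},\label{eq:lb1}\\
\Reg^\star(K)&\ge c\min\Big\{K/H,\sqrt{\kappa K/H}\Big\}.\label{eq:lb2}
\end{align}
Both bounds hold even if the transitions and $\rho$ are known and history-dependent policies are allowed. The second holds with a fixed start state.
\end{theorem}

If rewards must have norm at most one, dividing them by $L_0$ gives the same bounds, by the same proof, with $e^{H/L_0}$ in place of $\kappa$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $C_0=1+(\beta+1)(3+\log(L|\cA|))$ and $K\ge\kappa^{C_0}$. With unknown reward, transitions and $\rho$, Algorithm~\ref{alg} satisfies
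\[
\E\,\Reg(K)\le C(\log K)^C\,K\,(\bar\kappa/K)^{\frac{\beta}{2\beta+2}},\qquad \bar\kappa=\kappa^{\max\{1/2,\,1-1/\beta\}}.
\]
For a fixed start state, the same bound holds with $\bar\kappa=\kappa^{1-1/\beta}$.
\end{theorem}

\begin{corollary}\label{cor}
If $1<\beta\le2$, $L\ge L_0$ and $K\ge\kappa^{C_0}$, then
\[
\Reg^\star(K)=\widetilde\Theta\Big(\kappa^{\frac{\beta}{4\beta+4}}K^{\frac{\beta+2}{2\beta+2}}\Big),
\]
where the notation hides only constants and powers of $\log K$, uniformly in $H$.
\end{corollary}

The theorems are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. Since $H\le\log K$ in Theorem~\ref{thm:upper}, powers of $H$ count as logarithmic factors there, while powers of $\kappa$ do not. Some condition on $K$ is necessary in Corollary~\ref{cor}, because $\sqrt{\kappa K}$ exceeds \eqref{eq:rate} when $K<\kappa^{1+\beta/2}$.

\paragraph{Why the square root appears.}
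For $u,u'\in[0,1]$ we have $|u-u'|\le u+u'-2uu'\le\frac12+\frac12(u-u')^2$. Let $R,R'\in[0,H]$ be independent returns. Applying the first inequality to $R/H,R'/H$ and the second to their means gives
\begin{equation}\label{eq:gini}
\E|R-R'|\le\frac H2+\frac{(\E R-\E R')^2}{2H}.
\end{equation}
So two policies of similar value have returns within about $H/2$ of each other with probability $\Omega(1/H)$. At that distance the slope of the link is of order $\kappa^{-1/2}$. The fair lottery is essentially the equality case of \eqref{eq:gini}.

\paragraph{The role of the common start state.}
After the first step, the two trajectories visit different random states. Comparisons between trajectories of similar return then reveal the later rewards, up to a bounded number of directions. The first state is never compared with another first state, so this mechanism does not apply to it. The resulting difference is provable. For $\beta<2$ and $K\ge\kappa^{C_0}$, the two theorems show that fixing the start state lowers the minimax regret by a factor of at least $\kappa^{(2-\beta)/(4\beta+4)}$, up to logarithms.

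\paragraph{The restriction to rough kernels.}
A range of returns with probability $p$ occurs in both rollouts with probability only $p^2$. Our proof controls the reward error in $L_2$, where such rare ranges cost a factor $\kappa^{1-1/\beta}$. This is at most $\sqrt\kappa$ exactly when $\beta\le2$. We have no lower bound showing that the larger factor is needed for $\beta>2$.

\section{Conclusion}

The exponential dependence on the horizon in the bound of \citet{pvz} can be reduced, but it cannot be removed or confined to a lower-order term. For rough Mat\'ern kernels, finite action sets and i.i.d.\ start states, we determined its exact power together with the optimal power of $K$. It remains open whether \eqref{eq:rate} is attainable for $\beta>2$, with adversarial start states, or in polynomial time.

\appendix

\section{Proof of the Lower Bounds}\label{app:lower}

We use the instances of Section~\ref{sec:description}. Their transition sections $P(x'\mid\cdot)$, and their rewards apart from $g_v$, are linear combinations of finitely many fixed smooth functions with bounded coefficients. Their RKHS norms are therefore bounded independently of $H$ and $K$.

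The bumps have disjoint supports, so $\|\sum_jv_j\psi_j\|_{H^s}\le C_sN^{s/d}$ for integers $s\ge0$. Interpolation extends this to real $s\ge0$. At $s=\beta d/2$, the norm of $g_v$ is thus bounded whenever $\Delta\le N^{-\beta/2}$. This determines $L_0$.

The relative entropy between two logistic labels is a Bregman divergence of $\log(1+e^u)$. Hence
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b))\big)\le\tfrac12(a-b)^2\max_{u\text{ between }a,b}\sigma'(u),\qquad \sigma'(u)\le e^{-|u|}.
\end{equation}
Within each family the dynamics do not depend on $v$. Only the labels contribute to the chain rule for relative entropy.

\paragraph{Proof of \eqref{eq:lb1}.}
Use the fair lottery. Let $N$ be the least $d$-th power of a positive integer with $N\ge(K/\sqrt\kappa)^{1/(\beta+1)}$, and let $\Delta=N^{-\beta/2}/5$.

If both first actions are safe, then $D_{r_v}=0$. If both are risky, $g_v(x_1)$ cancels and $D_{r_v}$ does not depend on $v$. Otherwise $D_{r_v}=\pm\big(g_v(x_1)\pm(H-1)/2\big)$, with signs determined by the trajectories. In this last case the logit has absolute value at least $H/2-1$, where $\sigma'\le e^{1-H/2}\le6/\sqrt\kappa$.

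Let $v,v'$ differ only in coordinate $j$. Their logits differ by at most $2\Delta$, and only if $x_1$ lies in subcube $j$, which has probability $1/N$. By \eqref{eq:kl}, the relative entropy between the two laws of the whole interaction is at most
\[
\frac KN\cdot2\Delta^2\cdot\frac6{\sqrt\kappa}=\frac{12}{25}\cdot\frac{K}{\sqrt\kappa\,N^{\beta+1}}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$.

Fix an episode and one of its rollouts. The start state is independent of the earlier episodes. Given a start state with $\psi_j(x_1)=1$, the choice between risky and safe is a test of $v_j$, and an error loses $\Delta$ in value. Averaged over uniform $v$, the test errs with probability at least $1/4$. The sets $\{\psi_j=1\}$ have total probability at least $2^{-d}$. The expected regret, averaged over $v$, is therefore at least $2^{-d}K\Delta/4$. Since $N\le2^d\max\{1,(K/\sqrt\kappa)^{1/(\beta+1)}\}$, this proves \eqref{eq:lb1}. \qed

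\paragraph{Proof of \eqref{eq:lb2}.}
Use the long shot. The risky value exceeds the safe value by $v\alpha\Delta$. The law of a label depends on $v$ only if exactly one rollout enters $S_+$, which has probability at most $2\alpha$. The logit then has absolute value at least $H-4$, where $\sigma'\le4e^4/\kappa$. By \eqref{eq:kl}, the total relative entropy is at most $16e^4K\alpha\Delta^2/\kappa$. This is at most $1/2$ for $\Delta=\min\{1,(\kappa/(32e^4\alpha K))^{1/2}\}$. The same testing argument gives expected regret at least $K\alpha\Delta/4$. \qed

\section{Proof of the Upper Bound}\label{app:upper}

The proof has three parts: exploration without labels, reward estimation, and elimination.

Put $B=L|\cA|\ge2$. We have $\cE=(K/\bar\kappa)^{1/(\beta+1)}$ and $B^H\le\kappa^{\log B}$, so the condition $K\ge\kappa^{C_0}$ implies
\begin{equation}\label{eq:large}
\cE\ge\kappa^3B^H .
\end{equation}
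We write $a\lesssim b$ for $a\le C(\log K)^Cb$. This notation absorbs powers of $H$. The hidden factors depend only on known parameters, so the learner can use them in thresholds. \emph{With high probability} (w.h.p.) means with failure probability $\lesssim K^{-2}$, conditionally on the history before the routine in question. Throughout, $\epsilon\in[\epsilon_0,1]$ and $n=n(\epsilon)\le K$. By \eqref{eq:entropy} and \eqref{eq:tuning},
\[
\log|\Pi|\lesssim\cE,\qquad \epsilon^{-2/\beta}\le\cE\le n\epsilon^2 .
\]

We use the following standard form of the inequality of \citet{freedman}. Suppose $X_t$ is adapted, $|X_t|\le b$, and $\E_{t-1}X_t^2\le b\,\E_{t-1}X_t$. Then, with probability at least $1-\delta$, for all $m$,
\begin{equation}\label{eq:freedman}
\Big|\sum_{t\le m}(X_t-\E_{t-1}X_t)\Big|\le\frac12\sum_{t\le m}\E_{t-1}X_t+2b\log(2/\delta).
\end{equation}
This applies to variables in $[0,b]$. It also applies, with $b=16b_0^2$, to the excess squared loss of a predictor $g$ over the regression function $g^\star$, when $g$ and the response are bounded by $b_0$. The conditional mean of that excess loss is $\E_{t-1}(g-g^\star)^2$.

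\subsection{Auxiliary lemmas on exploration}

Let $\mu$ be $L$ times the product of Lebesgue measure on $\cS$ and counting measure on $\cA$. Its mass is $B$. By \eqref{eq:kernel}, for $h\ge2$ the conditional law of $z_h$ given the earlier steps has $\mu$-density at most $1$. The law of $z_1$ has density at most $1$ with respect to the product of $\rho$ and counting measure, whose mass is at most $B$. The first lemma is a version of the coverability argument of \citet{xie}.

\begin{lemma}\label{lem:potential}
Fix $h$. Let $\pi_1,\dots,\pi_n$ be policies, and let $u_1,\dots,u_n$ be functions with $|u_t|\le b$ and $\sum_{i<t}\E_{\pi_i}u_t(z_h)^2\le\Gamma$. Then
\[
\frac1n\sum_{t=1}^n\E_{\pi_t}|u_t(z_h)|\le\sqrt{2B(\Gamma+Bb^2)\log(n+1)/n}.
\]
\end{lemma}

\begin{proof}
Let $p_t\le1$ be the density of $z_h$ under $\pi_t$, and let $s_t=1+\sum_{i<t}p_i$. By Cauchy--Schwarz,
\[
\Big(\int|u_t|p_t\Big)^2\le\int u_t^2s_t\int\frac{p_t^2}{s_t}\le(\Gamma+Bb^2)\int\frac{p_t}{s_t}.
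\]
Pointwise, $\sum_tp_t/s_t\le2\sum_t\log(s_{t+1}/s_t)\le2\log(n+1)$. Sum over $t$ and apply Cauchy--Schwarz again.
\end{proof}

\begin{lemma}[Exploration without labels]\label{lem:explore}
Let $\Pi'\subset\Pi$, $h\in[H]$ and $\eta\ge\epsilon$. Let $\cU$ be a finite set of functions on $\cZ$, bounded by $2H$, with $\log|\cU|\lesssim\cE$. From $2n$ episodes that use only policies in $\Pi'$, the learner can obtain numbers $\hat m_h(\pi,u)$ and policies $\pi_1,\dots,\pi_n\in\Pi'$ such that w.h.p., for all $\pi\in\Pi'$ and $u\in\cU$:
\begin{enumerate}
\item[(a)] $|\hat m_h(\pi,u)-\E_\pi u(z_h)|\lesssim\epsilon$;
\item[(b)] if $\frac1n\sum_i\E_{\pi_i}u(z_h)^2\le\eta^2$, then $|\E_\pi u(z_h)|\lesssim\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each episode we run one policy twice and use only the first rollout.

(a) Add a dummy point $z_0$ whose transition law $P_0$ is $\rho$. Lemma~\ref{lem:potential} also holds at this step. Let $\cG_0$ be an $\epsilon$-net of $[-2H,2H]$. For $1\le j<h$, let $\cG_j$ be an $\epsilon$-net of $\{g\in\cB_k(2LH):|g|\le2H\}$. A \emph{chain} for $(\pi,u)$ is a sequence $g_j\in\cG_j$, $0\le j<h$, followed by $g_h=u$. Let $g_{j+1}^\pi(x)$ be the value of $g_{j+1}$ at $x$ and the action that $\pi$ takes there at step $j+1$. The residuals $\zeta_j=g_j-P_jg_{j+1}^\pi$ satisfy
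\begin{equation}\label{eq:telescope}
g_0-\E_\pi u(z_h)=\sum_{j<h}\E_\pi\zeta_j(z_j).
\end{equation}
By \eqref{eq:kernel}, each $P_jg_{j+1}^\pi$ is within $\epsilon$ of $\cG_j$. Backward induction therefore gives, for every $(\pi,u)$, a \emph{reference chain} with $|\zeta_j|\le\epsilon$ for all $j$.

Call a chain \emph{plausible} in round $t$ if, for every $j$, the function $g_j$ minimizes
\[
\sum_{i<t}\big(g(z_j^i)-g_{j+1}^\pi(x_{j+1}^i)\big)^2
\]
over $g\in\cG_j$ up to an additive slack $\Gamma$. Apply \eqref{eq:freedman} with a union bound over $(j,g,g_{j+1},\pi)$. W.h.p., the excess loss of each $g$ over $P_jg_{j+1}^\pi$ lies between $\frac12\Sigma-\Gamma_0$ and $\frac32\Sigma+\Gamma_0$. Here $\Gamma_0\lesssim\cE$, and $\Sigma$ is the sum of the mean squared residuals of $g$ under the policies played before round $t$. Take $\Gamma=\frac32n\epsilon^2+2\Gamma_0$. Then reference chains are always plausible, and each member of a plausible chain has $\Sigma\lesssim n\epsilon^2$.

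In each of $n$ rounds, choose $(\pi,u)$ and two plausible chains for it that maximize the width $|g_0-g_0'|$, and play $\pi$. By \eqref{eq:telescope} and Lemma~\ref{lem:potential}, the average width is $\lesssim\epsilon$. Take the round of smallest width. For each $(\pi,u)$, let $\hat m_h(\pi,u)$ be $g_0$ of any chain that is plausible in that round. Comparison with the reference chain, whose error is at most $H\epsilon$, proves (a).

(b) Use $n$ further rounds. Call $u$ \emph{active} in round $t$ if $\sum_{i<t}u(z_h^i)^2\le\Gamma'$, where the sum is over these new rounds. Choose $(\pi_t,u_t)$ to maximize $|\hat m_h(\pi,u)|$ over $\pi\in\Pi'$ and active $u$, and play $\pi_t$. If no function is active, play any policy in $\Pi'$.

By \eqref{eq:freedman}, we can fix $\Gamma'\lesssim n\eta^2$ so that two statements hold w.h.p. Every $u$ satisfying the hypothesis of (b) is active in all rounds. Every $u$ that is active in round $t$ has $\sum_{i<t}\E_{\pi_i}u(z_h)^2\lesssim n\eta^2$. For $u$ as in (b), part (a) and Lemma~\ref{lem:potential} now give
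\[
|\hat m_h(\pi,u)|\le\frac1n\sum_t|\hat m_h(\pi_t,u_t)|\lesssim\eta .
\]
One more application of (a) proves (b).
\end{proof}

\subsection{Auxiliary lemmas on reward estimation}

A \emph{design} is a finite list of policy pairs $(\pi_i^0,\pi_i^1)$. To sample an episode from it, draw $i$ uniformly, draw independent fair bits $o,o'$, and run $\pi_i^o$ and $\pi_i^{o'}$. Given the \emph{context} $w=(i,x_1)$, the pairs $(o,\tau)$ and $(o',\tau')$ are i.i.d. In this subsection, expectations and the $L_2$ norm $\|\cdot\|$ refer to one such episode.

For a bounded function $e$ on $\cZ$, define
\[
I(e)=\E\big[\sigma'(D_r)\,|D_e|^q\big].
\]
If $\sigma'(D_r)\ge1/\lambda$ on an event $G$, then H\"older's inequality and $q/2-1=1/\beta$ give
\begin{equation}\label{eq:holder}
\E[D_e^2\one_G]\le\big(\lambda\,\PP(G)^{1/\beta}I(e)\big)^{2/q}.
\end{equation}
The same holds conditionally on $w$, with the conditional version $I_w(e)$ of $I(e)$.

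\begin{lemma}[A confidence set at all scales]\label{lem:confidence}
From $n$ episodes of any design, the learner can construct $\cC\subset\cF$ such that w.h.p.\ $r\in\cC$, and $I(f-r)\lesssim1/n$ for all $f\in\cC$.
\end{lemma}

\begin{proof}
Let $\eta$ range over $2^{-j}$, $0\le j\le\lceil\log_2n\rceil$. Let $\cF_\eta$ be an $\eta/(2H)$-net of $\cF$, and let $f_\eta$ be a net point nearest to $f$. Then $|D_f-D_{f_\eta}|\le\eta$. Put $\Gamma_\eta=\log(K^3|\cF_\eta|)\lesssim\eta^{-2/\beta}$.

Let $\ell_a$ be the mass function of $\mathrm{Ber}(\sigma(a))$. For $g,g'\in\cF_\eta$, define a statistic $T(g,g')$ of one episode. It is zero if $|D_{g'}-D_g|<3\eta$. Otherwise, with $s=\operatorname{sign}(D_{g'}-D_g)$,
\[
T(g,g')=\tfrac12\log\frac{\ell_b(y)}{\ell_a(y)},\qquad a=D_g+s\eta,\quad b=D_g+2s\eta .
\]
Condition on trajectories for which this second case holds. The mean of $e^{T}$ is increasing in $sD_r$, and the mean of $e^{-T}$ is decreasing in $sD_r$. The first at $D_r=a$, and the second at $D_r=b$, both equal
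\[
\sum_y\sqrt{\ell_a(y)\ell_b(y)}=\cos(\vartheta(a)-\vartheta(b)),\qquad \vartheta=\arcsin\sqrt\sigma,\quad\vartheta'=\tfrac12\sqrt{\sigma'}.
\]
If $g'=r_\eta$, then $sD_r\ge sb$, so the conditional mean of $e^{-T}$ is at most $1$. If $g=r_\eta$, then $sD_r\le sa$, and $a,b$ are within $3$ of $D_r$. Since $|(\log\sigma')'|\le1$, the conditional mean of $e^T$ is then at most $1-c\eta^2\sigma'(D_r)$.

Let $T_n$ be the sum of $T$ over the $n$ episodes. By Markov's inequality and a union bound, w.h.p., for all $\eta$ and $g\in\cF_\eta$,
\[
T_n(g,r_\eta)\ge-\Gamma_\eta,\qquad
T_n(r_\eta,g)\le\Gamma_\eta-cn\eta^2\,\E\big[\sigma'(D_r)\one\{|D_g-D_{r_\eta}|\ge3\eta\}\big].
\]
Define $\cC=\{f\in\cF:T_n(g,f_\eta)\ge-\Gamma_\eta\text{ for all }\eta\text{ and }g\in\cF_\eta\}$. The first inequality gives $r\in\cC$. For $f\in\cC$, the second inequality with $g=f_\eta$ gives
\[
\E\big[\sigma'(D_r)\one\{|D_{f-r}|\ge5\eta\}\big]\le\frac{2\Gamma_\eta}{cn\eta^2}\lesssim\frac{\eta^{-q}}n .
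\]
Each shell $5\eta\le|D_{f-r}|<10\eta$ therefore contributes $\lesssim1/n$ to $I(f-r)$. So does the range $|D_{f-r}|\ge10$, because $|D_{f-r}|\le2H$. The remaining range contributes at most $(5/n)^q$.
\end{proof}

The next lemma is the main step. Call a context $(i,x_1)$ \emph{balanced} if $|V_1^{\pi_i^0}(x_1)-V_1^{\pi_i^1}(x_1)|\le1$. Let $\gamma$ be the probability of an unbalanced context.

\begin{lemma}[Few directions are expensive]\label{lem:subspace}
For every design there is a subspace $\cV\subset L_2$ of dimension at most $2\kappa B^H$ such that, for every bounded $e$,
\[
\operatorname{dist}(D_e,\cV)\lesssim\Big(\big(\kappa^{1-1/\beta}+\sqrt\kappa+\kappa\gamma^{1/\beta}\big)I(e)\Big)^{1/q}.
\]
If the start state is fixed, the terms $\sqrt\kappa$ and $\kappa\gamma^{1/\beta}$ can be omitted.
\end{lemma}

\begin{proof}
Let $\xi=(z_2,\dots,z_H)$ be the tail of $\tau$, and write $e(\xi)=\sum_{h\ge2}e(z_h)$.

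\textbf{Step 1. Variance among trajectories of similar return.}
Condition on $w$. The \emph{type} of a rollout is $(o,\lfloor r(\tau)\rfloor)$, so there are at most $2H+2$ types. Let $p_b$ be the probability of type $b$, and let $m_b$ and $v_b$ be the mean and variance of $e(\tau)$ given that type. Call $b$ \emph{common} if $p_b\ge1/\kappa$, and \emph{rare} otherwise.

If both rollouts have type $b$, then $|D_r|\le1$ and $\sigma'(D_r)\ge1/6$. So \eqref{eq:holder} gives $2p_b^2v_b\le(6p_b^{2/\beta}I_w(e))^{2/q}$. For a common type, it follows that
\begin{equation}\label{eq:common}
p_bv_b\le\big(6p_b^{1/\beta-1}I_w(e)\big)^{2/q}\le\big(6\kappa^{1-1/\beta}I_w(e)\big)^{2/q}.
\end{equation}
Let $b_o$ be a most likely type with bit $o$. Its probability is at least $1/(2H+2)\ge1/\kappa$, so it is common. Jensen's inequality, applied to a second rollout of type $b_o$, gives
\[
(e(\tau)-m_{b_o})^2\le(2H+2)\,\E[D_e^2\mid w,o,\tau].
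\]
The first rollout has a rare type with probability at most $(2H+2)/\kappa$. Hence \eqref{eq:holder} with $\lambda=\kappa$ gives
\begin{equation}\label{eq:rare}
\E\big[(e(\tau)-m_{b_o})^2\one\{\text{rare type}\}\mid w\big]\lesssim\big(\kappa^{1-1/\beta}I_w(e)\big)^{2/q}.
\end{equation}
Define the \emph{class} of a rollout to be its type if that is common, and $b_o$ otherwise. Let $Y$ be the pair consisting of $w$ and the class. Then $Y$ determines $o$, and hence $z_1$. Adding \eqref{eq:common} over the common types and \eqref{eq:rare}, and averaging over $w$ by concavity, we get
\begin{equation}\label{eq:within}
\E\Var(e(\xi)\mid Y)=\E\Var(e(\tau)\mid Y)\lesssim\big(\kappa^{1-1/\beta}I(e)\big)^{2/q}.
\end{equation}

\textbf{Step 2. The tail is close to a fixed subspace.}
Given $(w,o)$, the tail has density at most $1$ with respect to $\mu^{\otimes(H-1)}$. Every class has probability at least $1/\kappa$ given $w$. Thus the conditional density satisfies $p(\xi\mid Y)\le\kappa$. Let $\bar p(\xi)=\E_Y\,p(\xi\mid Y)$ be the marginal density.

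Consider the operator $Sf=\E[f(\xi)\mid Y]$ on square-integrable functions of $\xi$. Its squared Hilbert--Schmidt norm is
\[
\int_{\bar p>0}\frac{\E_Y\,p(\xi\mid Y)^2}{\bar p(\xi)}\,d\mu^{\otimes(H-1)}\le\kappa B^{H-1}.
\]
Let $\cV_0$ be spanned by the eigenfunctions of $S^*S$ with eigenvalue above $1/2$. Then $\dim\cV_0\le2\kappa B^{H-1}$. Since $S$ is a contraction, every $f$ satisfies
\begin{equation}\label{eq:spectral}
\operatorname{dist}(f,\cV_0)^2\le2\big(\|f\|^2-\|Sf\|^2\big)=2\,\E\Var(f(\xi)\mid Y).
\end{equation}
If the start state is fixed, $e(z_1)-e(z_1')$ lies in a fixed space of dimension at most $|\cA|$. Add this space to $\{f(\xi)-f(\xi'):f\in\cV_0\}$. Then \eqref{eq:within} and \eqref{eq:spectral} prove the lemma in that case.

\textbf{Step 3. The first step.}
In general, $e(z_1)-e(z_1')=(o'-o)\delta_e(w)$ for a function $\delta_e$ of the context. Let $G$ be the event that $(o,o')=(0,1)$ and that either $w$ is unbalanced or $|D_r|\le H/2+1$. For balanced $w$, \eqref{eq:gini} bounds the mean of $|D_r|$ given $w$ and $(o,o')=(0,1)$ by $(H+1)/2$. By Markov's inequality, $\PP(G\mid w)\ge1/(4H+8)$. This also holds for unbalanced $w$. Consequently, for any square-integrable $X$,
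\begin{equation}\label{eq:conditioning}
\big\|\E[X\mid w,G]\big\|^2\le(4H+8)\,\E[X^2\one_G].
\end{equation}
For a function $f$ of the tail, define
\[
Mf=f(\xi)-f(\xi')-(o'-o)\,\E[f(\xi)-f(\xi')\mid w,G].
\]
The map $M$ is linear, and $\|Mf\|\lesssim\|f\|$ by \eqref{eq:conditioning}. On $G$ we have $D_e=\delta_e(w)+e(\xi)-e(\xi')$. Taking the conditional mean and solving for $\delta_e$ gives the identity
\[
D_e=(o'-o)\,\E[D_e\mid w,G]+M\big(e(\xi)\big).
\]
Set $\cV=M\cV_0$. By \eqref{eq:within} and \eqref{eq:spectral}, the last term is within distance $\lesssim(\kappa^{1-1/\beta}I(e))^{1/q}$ of $\cV$.

It remains to bound the first term. On the balanced part of $G$, we have $\sigma'(D_r)\ge\frac14e^{-H/2-1}\ge1/(11\sqrt\kappa)$. The unbalanced part has probability at most $\gamma$. By \eqref{eq:conditioning}, and \eqref{eq:holder} applied to each part,
\[
\big\|\E[D_e\mid w,G]\big\|^2\lesssim\big(\sqrt\kappa\,I(e)\big)^{2/q}+\big(\kappa\gamma^{1/\beta}I(e)\big)^{2/q}.\qedhere
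\]
\end{proof}

\begin{lemma}[Reward estimation]\label{lem:reward}
Suppose all policies in a design have gap at most a known number $\omega\ge\epsilon$. From $2n$ episodes of the design, the learner can compute $\hat r\in\cF$ with $\|D_{\hat r-r}\|\lesssim\sqrt{\epsilon\omega}$ w.h.p.
\end{lemma}

\begin{proof}
Build $\cC$ from the first $n$ episodes by Lemma~\ref{lem:confidence}. Markov's inequality gives $\gamma\le2\omega$. From $\cE\ge\kappa^2$ and $\cE\ge\epsilon^{-2/\beta}$ we get $\cE\ge\kappa\epsilon^{-1/\beta}$. Therefore
\[
(\bar\kappa/n)^{1/q}\le\epsilon,\qquad
\big(\kappa\omega^{1/\beta}/n\big)^{1/q}\le\epsilon\,(\omega/\epsilon)^{1/(2\beta+2)}\le\sqrt{\epsilon\omega}.
\]
By Lemma~\ref{lem:subspace}, there is a known $\eta$, with $\epsilon\le\eta\lesssim\sqrt{\epsilon\omega}$, such that $\operatorname{dist}(D_{f-r},\cV)\le\eta$ for all $f\in\cC$.

\textbf{Step 1. A small packing.}
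Let $\|\cdot\|_n$ be the empirical $L_2$ norm on these $n$ episodes. Apply \eqref{eq:freedman} to $D_{f-f'}^2$ for $f,f'$ in an $\epsilon$-net of $\cF$, and recall that $\cE/n\le\epsilon^2$. After enlarging $\eta$ by a polylogarithmic factor, w.h.p., for all $f,f'\in\cF$,
\[
\|D_{f-f'}\|_n\le2\|D_{f-f'}\|+\eta,\qquad \|D_{f-f'}\|\le2\|D_{f-f'}\|_n+\eta .
\]
The learner takes a maximal set $\cN\subset\cC$ whose distinct members satisfy $\|D_{f-f'}\|_n>7\eta$. Since $r\in\cC$, some $f\in\cN$ has $\|D_{f-r}\|\le15\eta$.

Distinct members of $\cN$ satisfy $\|D_{f-f'}\|>3\eta$. So the projections of $D_{f-r}$ onto $\cV$, for $f\in\cN$, are $\eta$-separated and have norm at most $2H$. Comparing volumes gives
\[
\log|\cN|\le\dim\cV\cdot\log(1+4H/\eta)\lesssim\kappa B^H.
\]

\textbf{Step 2. Selection.}
Fix any $f_0\in\cC$. For each of the next $n$ episodes, form the corrected response
\[
\tilde y=D_{f_0}+\frac{y-\sigma(D_{f_0})}{\sigma'(D_{f_0})},\qquad|\tilde y|\le2\kappa .
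\]
By Taylor's theorem, its mean given the trajectories is $D_r+\zeta$, where $|\zeta|\le\kappa D_{f_0-r}^2$. Since $q<4$,
\[
\|\zeta\|^2\le\kappa^2\,\E D_{f_0-r}^4\le\kappa^3(2H)^{4-q}I(f_0-r)\lesssim\kappa^3/n .
\]
Let $\hat r$ minimize $\sum(D_f-\tilde y)^2$ over $f\in\cN$. By \eqref{eq:freedman} and a union bound over $\cN$, w.h.p.,
\[
\|D_{\hat r-r}-\zeta\|^2\le3\min_{f\in\cN}\|D_{f-r}-\zeta\|^2+\frac{C\kappa^2\log(K|\cN|)}n .
\]
Hence $\|D_{\hat r-r}\|^2\lesssim\eta^2+\kappa^3B^H/n$. By \eqref{eq:large}, the last term is at most $\epsilon^2$.
\end{proof}

\subsection{Main Proof}

\begin{lemma}[One round of elimination]\label{lem:epoch}
There is a known $\Lambda$, with $H\le\Lambda\lesssim1$ and independent of $\epsilon$ and $\omega$, with the following property. Let $\Pi'\subset\Pi$ and $\hat\pi\in\Pi$. Suppose all splices $\pi[h]$, for $\pi\in\Pi'$ and $0\le h\le H$, have gap at most a known $\omega\ge\epsilon$. From $(2H+2)n$ episodes that use only these splices, the learner can compute $\hat J$ such that w.h.p.
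\[
\big|\hat J(\pi)-\hat J(\pi')-J_r(\pi)+J_r(\pi')\big|\le\Lambda\sqrt{\epsilon\omega}\qquad\text{for all }\pi,\pi'\in\Pi'.
\]
\end{lemma}

\begin{proof}
Let $\eta$, with $\epsilon\le\eta\lesssim\sqrt{\epsilon\omega}$, be the error bound of Lemma~\ref{lem:reward}. It does not depend on the design. For each $h$, let $\cU_h$ be an $\epsilon$-net of the set of functions
\[
f(x,a)\quad\text{and}\quad f(x,a)-f(x,\hat\pi_h(x)),\qquad f\in\cB_k(2LH),\ |f|\le H.
\]
By \eqref{eq:entropy}, $\log|\cU_h|\lesssim\cE$. Apply Lemma~\ref{lem:explore} with $\cU_h$ and tolerance $\sqrt{6H}\,\eta$. This yields estimates $\hat m_h$ and policies $\pi_{h,1},\dots,\pi_{h,n}$. It uses only splices, because $\pi=\pi[H]$. Then apply Lemma~\ref{lem:reward} to the design formed by the $Hn$ pairs $(\pi_{h,i}[h-1],\pi_{h,i}[h])$. The error $e=\hat r-r$ satisfies $\|D_e\|\le\eta$.

Let $Q_h^e$ be the action-value function of $\hat\pi$ for the reward $e$, and let $A_h(x,a)=Q_h^e(x,a)-Q_h^e(x,\hat\pi_h(x))$. By \eqref{eq:kernel}, $Q_h^e\in\cB_k(2LH)$ and $|Q_h^e|\le H$. So $A_h$ is within $\epsilon$ of some $u_h\in\cU_h$.

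The two policies of the pair $(h,i)$ agree before step $h$. Given the context and the trajectory up to $x_h$, the bit $o$ is therefore still fair. Its two values give conditional means of $e(\tau)$ that differ by $A_h(x_h,a)$, where $a$ is the action of $\pi_{h,i}$. The conditional variance of $e(\tau)$ is thus at least $A_h(x_h,a)^2/4$, and
\[
\eta^2\ge\|D_e\|^2=2\,\E\Var(e(\tau)\mid w)\ge\frac1{2Hn}\sum_{h,i}\E_{\pi_{h,i}}A_h(z_h)^2 .
\]
It follows that $\frac1n\sum_i\E_{\pi_{h,i}}u_h(z_h)^2\le4H\eta^2+2\epsilon^2\le6H\eta^2$. By Lemma~\ref{lem:explore}(b), $|\E_\pi A_h(z_h)|\lesssim\eta$ for every $\pi\in\Pi'$. Telescoping over the splices of $\pi$ gives
\[
|J_e(\pi)-J_e(\hat\pi)|=\Big|\sum_h\E_\pi A_h(z_h)\Big|\lesssim\eta .
\]
Finally, let $\hat r_h\in\cU_h$ be within $\epsilon$ of $\hat r$, and set $\hat J(\pi)=\sum_h\hat m_h(\pi,\hat r_h)$. By Lemma~\ref{lem:explore}(a), $|\hat J(\pi)-J_r(\pi)-J_e(\pi)|\lesssim\epsilon$. So $\hat J-J_r$ is within $\lesssim\eta$ of the constant $J_e(\hat\pi)$ on $\Pi'$.
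\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:kernel}, $Q_h^\star\in\cB_k(LH)$. Hence $\Pi$ contains a policy $\pi^\circ$ with $V_h^\star(x)-Q_h^\star(x,\pi_h^\circ(x))\le\epsilon_0/H$ for all $x$ and $h$. For every policy,
\[
\gap(\pi)=\sum_h\E_\pi\big[V_h^\star(x_h)-Q_h^\star(z_h)\big],
\]
and the summands are nonnegative. So $\gap(\pi^\circ)\le\epsilon_0$, and splicing any policy with the anchor $\pi^\circ$ increases its gap by at most $\epsilon_0$.

Assume that every application of Lemma~\ref{lem:epoch} succeeds. We show by induction that
\begin{equation}\label{eq:invariant}
\{\pi\in\Pi:\gap(\pi)\le\omega_m\}\subset\Pi_m\subset\{\pi\in\Pi:\gap(\pi)\le4\omega_m\}.
\end{equation}
This is immediate for $m\le0$. Suppose iteration $m$ passes the test in line 3. Then $\epsilon\in[\epsilon_0,1]$ and $\omega_{m+1}\ge\epsilon_0$.

With anchor $\pi^\circ$, every splice of a member of $\Pi_m$ has gap at most $5\omega_m\le\omega_{m-3}$, and so lies in $\Pi_{m-3}$. Thus line 4 is feasible. Whichever anchor is chosen, all splices have gap at most $4\omega_{m-3}=32\omega_m$. Lemma~\ref{lem:epoch} with $\omega=32\omega_m$ estimates differences of values on $\Pi_m$ to within $\Lambda\sqrt{32\epsilon\omega_m}=\omega_{m+1}$.

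Every policy in $\Pi$ with gap at most $\omega_{m+1}$ therefore survives line 7. Comparing with $\pi^\circ\in\Pi_m$, every survivor has gap at most $3\omega_{m+1}+\epsilon_0\le4\omega_{m+1}$. This proves \eqref{eq:invariant}.

The algorithm chooses its policies without looking at the current start state. Its expected regret is thus the expected sum, over episodes, of the average gap of the two policies played. Iteration $m$ contributes at most
\[
(2H+2)\,n(\epsilon)\cdot32\omega_m\lesssim\frac{\bar\kappa\cE}{\epsilon}\le\frac{\bar\kappa\cE}{\epsilon_0}=K\epsilon_0,
\]
and there are at most $\log_2(H/\epsilon_0)\lesssim1$ such iterations. The policy used afterwards has gap at most $4\omega_m<512\Lambda^2\epsilon_0$, so it also contributes $\lesssim K\epsilon_0$. The failure events have total probability $\lesssim K^{-2}$, and the regret never exceeds $HK$. Altogether,
\[
\E\,\Reg(K)\lesssim K\epsilon_0=K(\bar\kappa/K)^{\frac{\beta}{2\beta+2}}.\qedhere
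\]
\end{proof}

\end{document}
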